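# Certified Unlearning without Access to Source Data Is Equivalent to Summation

Claude

*Autonomous unpublished manuscript*

## Abstract

A model computed from sums of per-example statistics can forget an example by subtraction, with no access to its training set. We prove the converse. Consider any mechanism that keeps $s$ bits between deletion requests, never rereads the source data, and stays certified for $\mathrm{poly}(n,s)$ requests. It may be randomized and approximate, keep a secret state, and consult a surrogate dataset of any size. We show that on all datasets of at most $n$ examples, its models can be reproduced from $O(s)$ sums of $O(\log ns)$ bits each. The same holds on all datasets within $n$ changes of any fixed dataset. No bound depends on the loss, the model class or the data dimension.

Consequently, once polynomially many deletions must be supported, approximate unlearning saves at most a logarithmic factor of memory over exact unlearning. The ability to delete also implies the ability to insert examples and merge models, and every memory lower bound for one-pass learning applies to source-free unlearning. Two counterexamples show that our assumptions on the requests cannot be dropped. The reduction is information-theoretic and does not preserve running time.

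## 1. Introduction

Certified unlearning asks that a model, after a deletion request, be statistically indistinguishable from one trained without the deleted examples. When a request arrives, the training set may be long gone. Basaran et al. (2025) drew attention to this situation and gave a certified Newton update in which a surrogate dataset supplies the missing Hessian. Their guarantee assumes strong convexity and a known distance between the source and surrogate distributions. It leaves open which learning rules can be unlearned without source data at all, and by what kind of mechanism.

One sufficient condition is as old as the subject. Cao and Yang (2015) proposed writing the model as

$$
w=G\Big(\sum_{z\in\mathcal D}\phi(z)\Big).
$$

The learner stores the sum and forgets $z$ by subtracting $\phi(z)$. Newton updates use a local version of this idea, since the forget set enters only through its summed gradients and Hessians.

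Summation appears far more restrictive than the problem requires. A general learner sees its entire training set, can compute on it for as long as it likes, and only afterwards chooses what to store. It never has to insert an example, and it only has to be approximately correct. A sum is formed one example at a time, with no interaction between examples. We ask whether this extra freedom helps.

- *Can a mechanism with small memory keep honoring deletion requests, without its source data, for a learning rule that has no short summation form?*

**Main Result.** It cannot. Take any mechanism that keeps $s$ bits between requests, any dataset $\mathcal D_0$, and any $n$ and $\eta$. We construct a random map $\phi$ into $\mathbb Z_q^k$ and a decoder $G$, with

$$
k=O\big(s+\log(1/\eta)\big),\qquad q=\mathrm{poly}(n,s,1/\eta).
$$

For every dataset $\mathcal D$ that differs from $\mathcal D_0$ in at most $n$ examples, $G(\sum_{z\in\mathcal D}\phi(z))$ is within total variation $\eta$ of the mechanism's own output on a random history that retains $\mathcal D$. That history has $\mathrm{poly}(n,s,1/\eta)$ deletions (Theorem 4.1). Certificates and accuracy guarantees for such histories therefore pass to the sum. The choice $\mathcal D_0=\emptyset$ covers all datasets of size at most $n$. Other choices cover mechanisms that can delete only a small fraction of a large training set.

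**Contributions.**

- We prove that summation is universal for source-free unlearning. This determines the memory needed to unlearn an arbitrary learning rule, up to a logarithmic factor, once the deletion capacity is a large enough polynomial (Corollary 4.3).
- We convert any such $(\epsilon,\delta)$-certified mechanism into one that unlearns its entire state exactly and also supports insertion and merging (Theorem 4.2).
- We transfer memory lower bounds from one-pass learning. For example, a parity on $d$ variables is a $d$-bit model, but unlearning it requires $\Omega(d^2/\log d)$ bits (Corollary 4.4). We also obtain an equivalence between turnstile streaming and linear sketching whose stream length does not depend on the dimension (Corollary 4.5).
- We show that the theorem fails if the capacity is only slightly larger than $n$, or if the whole forget set can be held free of charge (Section 5).

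## 2. Related Works

***Certified Unlearning.*** Guo et al. (2020) and Sekhari et al. (2021) certify Newton updates by adding noise, and the latter emphasize storage that does not grow with the sample size. Neel et al. (2021) treat long sequences of requests and distinguish mechanisms with and without a secret state. Ghazi et al. (2023) and Cherapanamjeri et al. (2025) bound the memory needed to unlearn particular hypothesis classes, or bound it through combinatorial dimensions.

***Source-Free Unlearning.*** Chundawat et al. (2023) and Ahmed et al. (2025) give methods without certificates, and Basaran et al. (2025) obtain a certificate from a surrogate. Radić et al. (2026) show that forget-only unlearning is impossible for several standard learners, and they lower bound the information a model must memorize. Cheng et al. (2026) derive error floors when the unlearner has partial information, such as a Hessian. These results say when unlearning fails or what it costs. Ours describes the form it takes whenever it succeeds.

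***Streaming and Linear Sketches.*** The closest technical precedents concern turnstile algorithms, which process both insertions and deletions. Following Ganguly (2008), Li et al. (2014) and Ai et al. (2016) converted such algorithms into linear sketches, assuming correctness on streams at least exponentially long in the dimension. Hosseini et al. (2019) reduced the length to a polynomial in the dimension for modular updates, and Jiang et al. (2026) did so for integer updates. Kallaugher and Price (2020) showed that the equivalence fails for short or otherwise restricted streams.

Two obstacles keep these theorems from applying to unlearning. They assume a small-memory insertion procedure, which an unlearning mechanism does not have. Also, their dimension is the number of *possible* examples, which is exponential in the number of features. Lemmas A.1 and A.2 remove these obstacles. Lemma A.3 is a variant of the known small-dimension equivalence, for which we give a short entropy proof. Fixing the intermediate states so that pieces of a stream become independent is an idea from Hosseini et al. (2019). We also use the embedding argument of Bar-Yossef et al. (2004), entropy increments of random walks (Kaimanovich and Vershik, 1983), and random Fourier features (Rahimi and Recht, 2007).

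## 3. Preliminaries and Problem Formulation

**Source-Free Mechanisms.** Examples belong to a finite set $\mathcal Z$, such as all labeled images at a given precision. The size of $\mathcal Z$ does not enter the bounds of our main theorem.

**Definition 3.1.** A *source-free mechanism with $s$ bits* has a state set $\Sigma$ with $|\Sigma|\le2^s$, a finite-valued random variable $r$ independent of the data, and three randomized maps:

- training, $\mathcal A_r$, from multisets of examples to $\Sigma$;
- deletion, $\mathcal U_r:\Sigma\times\mathcal Z\to\Sigma$;
- release, $\mathcal O_r$, from $\Sigma$ to models.

Each call uses fresh private coins and unlimited time and scratch space. The variable $r$ is not counted as memory, and it may contain a surrogate dataset, a pretrained network or a random tape. The state holds everything else that survives between requests, including weights, statistics, counters and any examples that are kept. The update of Basaran et al. (2025), at finite precision, fits this definition. Its state consists of the trained weights and running totals over the forget set.

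A *history* $H$ of length $m$ with retain set $\mathcal D\subseteq\mathcal Z$ is a sequence $u_1,\dots,u_m\in\mathcal Z$, in which repetitions are allowed. The mechanism trains on the multiset $\mathcal D+u_1+\dots+u_m$, deletes $u_1,\dots,u_m$ in order, and releases a model. We write $\mathcal M(H)$ for the law of that model. A *learning rule* $\mathcal R$ assigns a law $\mathcal R(\mathcal D)$ on models to each dataset. The usual choice is to train on $\mathcal D$ and release immediately.

**Definition 3.2 (Certified Unlearning).** Write $\lambda\approx_{\epsilon,\delta}\lambda'$ if $\lambda(E)\le e^\epsilon\lambda'(E)+\delta$ and $\lambda'(E)\le e^\epsilon\lambda(E)+\delta$ for all events $E$. A mechanism is *$(\epsilon,\delta)$-certified for $\mathcal R$ with capacity $m$* on a family of datasets if $\mathcal M(H)\approx_{\epsilon,\delta}\mathcal R(\mathcal D)$ for every $\mathcal D$ in the family and every history $H$ of length at most $m$ that retains $\mathcal D$.

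This is a sequential version of the definition of Sekhari et al. (2021). It constrains only the released model, and only for requests fixed in advance.

**Definition 3.3 (Summation Form).** A *summation learner with $k$ counters modulo $q$* has a random seed that determines a map $\phi:\mathcal Z\to\mathbb Z_q^k$ and a randomized decoder $G$. It stores $\Phi(\mathcal D)=\sum_{z\in\mathcal D}\phi(z)$ and releases $G(\Phi(\mathcal D))$. Like $r$, the seed is not counted as memory.

**This work.** We seek a summation learner that reproduces a given mechanism on

$$
\mathcal B(\mathcal D_0,n)=\{\mathcal D\subseteq\mathcal Z:\ |\mathcal D\,\triangle\,\mathcal D_0|\le n\}.
$$

Retained examples are taken to be distinct. Duplicates can be given record identifiers that the mechanism ignores, which only enlarges $\mathcal Z$.

## 4. Methodology

By the minimax theorem, it suffices to treat a dataset $\mathcal D$ drawn from a known distribution $\mu$. Its examples may be arbitrarily correlated. The construction has three steps.

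**1. Reversal.** Train on many independent blocks of data and delete them one block at a time. The information that the state holds about the remaining blocks starts at no more than $s$ and never increases. A typical deletion therefore loses almost none. At such a step, we may sample the state first, run the deletion, and only then sample a remaining dataset consistent with the outcome. This lets us plant new examples in a run without calling the training algorithm on them.

**2. Hiding.** Within a block, mix each example with a random subset of decoys drawn from $\mu$. With $s$ bits, the mechanism can barely tell whether a given example was among them. The intermediate states can thus be sampled before $\mathcal D$ is known. Each example then chooses, separately from the others, a subset of decoys that explains the sampled transition. These choices add up to a binary vector $v$, and the rest of the run depends on $\mathcal D$ only through $v$.

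**3. Compression.** The vector $v$ specifies which decoys remain to be deleted. We delete them, with padding, in random chunks. An entropy argument produces a list of at most $2^s$ vectors, one of which is almost interchangeable with $v$. A set of $O(s)$ random linear measurements identifies such a vector.

> **Algorithm 1: Summation Learner Obtained from a Source-Free Mechanism**
>
> 1. *Seed.* Sample the decoys, the intermediate states and the remaining blocks.
> 2. *Statistic.* For an example $z$, find the change it makes to $v$. Let $\phi(z)$ be the linear measurements of that change.
> 3. *Updates.* Add $\phi(z)$ to learn $z$, and subtract $\phi(z)$ to forget it.
> 4. *Release.* Decode a vector interchangeable with $v$. Use the original mechanism to delete the decoys and the remaining blocks, and release its model.

### 4.1. Theoretical Principles

The main theorem assumes nothing about the mechanism except its memory.

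**Theorem 4.1.** *For integers $n,s\ge1$ and $\eta\in(0,1)$, there are*

$$
k=\big\lceil16\big(s+\log_2(8/\eta)\big)\big\rceil,\qquad
q=O\Big(\frac{n^4s}{\eta^3}\Big),\qquad
m^*=O\Big(\frac{n^{12}s^4}{\eta^{15}}\log\frac{2ns}{\eta}\Big)
$$

*with the following property. For every source-free mechanism with $s$ bits and every $\mathcal D_0\subseteq\mathcal Z$, there is a summation learner with $k$ counters modulo $q$ such that, for every $\mathcal D\in\mathcal B(\mathcal D_0,n)$, the law of $G(\Phi(\mathcal D))$ is within total variation $\eta$ of a mixture of the laws $\mathcal M(H)$. The mixture is over histories $H$ of length at most $m^*$ that retain $\mathcal D$.*

*Proof.* See Appendices A and B. ∎

**Theorem 4.2.** *If the mechanism is $(\epsilon,\delta)$-certified for $\mathcal R$ with capacity $m^*$ on $\mathcal B(\mathcal D_0,n)$, then the summation learner satisfies*

$$
G(\Phi(\mathcal D))\approx_{\epsilon,\ \delta+e^\epsilon\eta}\mathcal R(\mathcal D)
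\qquad\text{for all }\mathcal D\in\mathcal B(\mathcal D_0,n).
$$

*After any number of insertions, deletions and merges under a common seed, its state equals the state computed afresh from the current dataset.*

*Proof.* See Appendix C. ∎

For $\mathcal D_0=\emptyset$, the seed and decoder are independent of all data, so the result is an exact unlearning scheme with no secret state. For $\mathcal D_0\ne\emptyset$, they may depend on $\mathcal D_0$, just as a Newton update depends on the trained weights. The theorem then says that, near any training set, small changes affect the model only through a sum.

### 4.2. From Theory to Practice

The proofs for this subsection are in Appendix C. Fix a learning rule and consider datasets of size at most $n$. Let $\mathrm{Mem}_{\epsilon,\delta}(n,m)$ be the least $s\ge1$ for which a certified mechanism of capacity $m$ exists. Let $\mathrm{Sum}_{\epsilon,\delta}(n)$ be the least positive number of bits stored by a summation learner with $G(\Phi(\mathcal D))\approx_{\epsilon,\delta}\mathcal R(\mathcal D)$ on these datasets.

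**Corollary 4.3 (Characterization).** *For all $m$, $\mathrm{Mem}_{\epsilon,\delta}(n,m)\le\mathrm{Sum}_{\epsilon,\delta}(n)$. Conversely, if $s=\mathrm{Mem}_{\epsilon,\delta}(n,m)$ and $m\ge m^*(n,s,\eta)$, then*

$$
\mathrm{Sum}_{\epsilon,\,\delta+e^\epsilon\eta}(n)=O\Big(\big(s+\log\tfrac1\eta\big)\log\tfrac{2ns}{\eta}\Big).
$$

In particular, suppose a rule supports arbitrary deletions from training sets of size $N$ with $\mathrm{polylog}(N)$ bits, or with $N^{o(1)}$ bits. Taking $N=n^{13}$ shows that it has an approximate summation form with $\mathrm{polylog}(n)$ or $n^{o(1)}$ bits, respectively.

A sum can be computed in one pass, or by separate parties who each send one message. Lower bounds in those models now apply to unlearning, even though the learner has unrestricted access to its data during training.

**Corollary 4.4 (Parities).** *Let $x\in\mathbb F_2^d$ be uniform. Suppose $\mathcal R$ recovers $x$ with probability at least $2/3$ from $n=\mathrm{poly}(d)$ independent examples $(a,\langle a,x\rangle)$ with $a$ uniform. Fix $\epsilon$ and $\delta\le1/3$. Any $(\epsilon,\delta)$-certified source-free mechanism for $\mathcal R$ on datasets of size at most $n$, with capacity a large enough polynomial in $d$, has $s=\Omega(d^2/\log d)$.*

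**Corollary 4.5 (Turnstile Streams).** *Suppose an $s$-bit randomized algorithm solves a search problem on frequency vectors with probability at least $1-\delta$, on every strict turnstile stream of at most $n+2m^*$ unit updates. Then a random linear sketch with $k$ counters modulo $q$ solves it with probability at least $1-\delta-\eta$ on every binary vector with at most $n$ ones, in any dimension.*

Two limitations should be kept in mind. The construction uses posterior sampling and a minimax argument, so $\phi$ and $G$ need not be efficiently computable. Also, Theorem 4.2 uses the certificate on all histories in Definition 3.2, including those with repeated or atypical examples. A certificate that holds only under a distributional promise need not cover them.

## 5. Counterexamples

Theorem 4.1 requires a capacity polynomially larger than $n$, and it counts any deleted examples that the mechanism keeps as memory. Both conditions are needed. The proofs are in Appendix D.

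**Proposition 5.1.** *Let $p$ be prime, let $n=2p$, and let $3\le t\le p/2$ be an integer. Some Boolean learning rule has a $(0,\delta)$-certified mechanism on $\mathcal B(\emptyset,n)$ with capacity $(t-2)p$ and $O(t^2\log(t/\delta))$ bits, while every summation learner that computes it with error at most $1/3$ needs $\Omega(n/t)$ bits.*

Hence $m^*$ cannot be replaced by $n^{1+\alpha}$ for any $\alpha<1/3$.

**Proposition 5.2.** *Suppose the unlearner may instead read the whole forget set at once with unlimited workspace. For examples of $b+1$ bits, some Boolean rule then has a $(0,\delta)$-certified mechanism that stores $O(\log(N/\delta))$ bits and supports arbitrary deletions from training sets of size at most $N$. Every summation learner that computes this rule with error at most $1/3$ needs $\Omega(b)$ bits, even for $n=2$.*

## 6. Conclusion

For mechanisms that must serve a long sequence of requests from bounded memory, summation is necessary as well as sufficient for source-free unlearning. Approximation, a secret state and unrestricted computation at training time together save at most a logarithmic factor of memory. It remains open to find the best exponent in $m^*$, and to determine when the reduction can be made computationally efficient.

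## Impact Statement

This work is theoretical. It offers a way to test claims that a compact model can honor many deletions without its training data, since any such claim implies a one-pass learner of nearly the same size. Exact deletion does not by itself protect the examples that remain in the sum.

## Appendix A. Three Lemmas

In this appendix $r$ is fixed. Entropies are in nats, so every state has entropy at most $s$. To delete a set means to apply $\mathcal U_r$ to its elements in a fixed order. For discrete laws $\lambda,\lambda'$ we use the standard inequalities

$$
2\,\mathrm{TV}(\lambda,\lambda')^2\le\mathrm{KL}(\lambda\|\lambda'),\qquad
\|\sqrt\lambda-\sqrt{\lambda'}\|_2^2\le\mathrm{KL}(\lambda\|\lambda'),\qquad
\mathrm{TV}(\lambda,\lambda')^2\le1-\langle\sqrt\lambda,\sqrt{\lambda'}\rangle^2. \tag{1}
$$

### A.1. Reversal

Let $Z_1,\dots,Z_T$ be independent finite-valued random variables, called *blocks*, each of which specifies a sequence of deletions. Let $\sigma_0$ be a state that depends on them arbitrarily. Executing $Z_t$ from $\sigma_{t-1}$ gives $\sigma_t$. Let $\Theta_t$ record some of the states visited during this execution, including $\sigma_t$, and put $W_t=(Z_{t+1},\dots,Z_T)$.

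Let $\mathbf P_t$ be the law of $(\sigma_{t-1},Z_t,\Theta_t,W_t)$. Define a second law $\mathbf Q_t$ as follows. Draw $\sigma_{t-1}$ and $Z_t$ *independently* from their marginals. Execute $Z_t$ to obtain $\Theta_t$. Then draw $W_t$ from $\mathbf P_t(\cdot\mid\sigma_t)$, defined arbitrarily at states of probability zero.

**Lemma A.1.** $\displaystyle\frac1T\sum_{t=1}^T\mathrm{TV}(\mathbf P_t,\mathbf Q_t)\le\sqrt{s/T}$.

*Proof.* Put $I_t=I(\sigma_t;W_t)$, so that $I_0\le s$ and $I_T=0$. Given $(\sigma_{t-1},Z_t)$, the record $\Theta_t$ has the same law under $\mathbf P_t$ and $\mathbf Q_t$, and under $\mathbf P_t$ it is independent of $W_t$. Therefore

$$
\begin{aligned}
\mathrm{KL}(\mathbf P_t\|\mathbf Q_t)
&=I(\sigma_{t-1};Z_t)+\mathbb E\log\frac{\mathbf P_t(W_t\mid\sigma_{t-1},Z_t)}{\mathbf P_t(W_t\mid\sigma_t)}\\
&=I(\sigma_{t-1};Z_t)+I(\sigma_{t-1},Z_t;W_t)-I_t\\
&=I(\sigma_{t-1};Z_t)+I(\sigma_{t-1};W_t\mid Z_t)-I_t
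\;=\;I_{t-1}-I_t .
\end{aligned}
$$

The third equality uses the independence of $Z_t$ and $W_t$. The divergences thus sum to at most $s$. The first inequality in (1) and Jensen's inequality finish the proof. ∎

### A.2. Hiding

Fix a map $h:\mathcal Z\to[p]$. For $R\subseteq\mathcal Z$, call $R(i)=R\cap h^{-1}(i)$ the $i$th *piece* of $R$. Fix a starting state $\theta_0$ and sets $R^1,\dots,R^L$ of size at most $n$.

The *sweep* with matrix $b\in\{0,1\}^{p\times L}$ has $p$ phases. Phase $i$ goes through $l=1,\dots,L$ and deletes $R^l(i)$ whenever $b_{il}=1$. The *transcript* $\theta=(\theta_1,\dots,\theta_p)$ lists the states at the ends of the phases. Let $\Pi_{j,c}$ be its law when column $j$ of $b$ is identically $c\in\{0,1\}$ and the other entries are independent fair bits.

**Lemma A.2.**

*(a) $\frac1L\sum_{j=1}^L\mathrm{TV}(\Pi_{j,0},\Pi_{j,1})\le2\sqrt{nps/L}$.*

*(b) $\Pi_{j,0}$ does not depend on $R^j$.*

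*(c) When column $j$ is identically $1$, the rows of $b$ are independent given $\theta$. The conditional law of row $i$ depends on $R^j$ only through $R^j(i)$.*

*Proof.* Let $\Pi$ be the law of the transcript when all entries of $b$ are fair bits. It does not depend on $j$. Let $K_i(\tau)$ be the corresponding law of the state after phase $i$, when that phase starts at $\tau$. Let $K_i^{j,c}(\tau)$ be the same law given $b_{ij}=c$, and let $I_{ij}(\tau)$ be the mutual information between this state and $b_{ij}$.

The bits are independent, so $\sum_jI_{ij}(\tau)\le s$. Since $K_i$ is the midpoint of $K_i^{j,0}$ and $K_i^{j,1}$, (1) gives

$$
\mathrm{TV}\big(K_i^{j,c}(\tau),K_i(\tau)\big)\le\sqrt{I_{ij}(\tau)/2}.
$$

Moreover, $I_{ij}(\tau)=0$ unless $R^j(i)\ne\emptyset$, which happens for at most $n$ values of $i$. Coupling the two chains phase by phase and applying Cauchy–Schwarz yields

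$$
\mathrm{TV}(\Pi_{j,c},\Pi)\le\mathbb E_\Pi\sum_i\sqrt{I_{ij}(\theta_{i-1})/2}
\le\Big(\frac n2\,\mathbb E_\Pi\sum_iI_{ij}(\theta_{i-1})\Big)^{1/2}.
$$

The average over $j$ is at most $\sqrt{nps/(2L)}$. Summing over $c$ proves (a).

Part (b) holds because $R^j$ is never read. For (c), the joint probability of $b$ and $\theta$ is a product over the phases. Given $\theta$, row $i$ has probability proportional to $\Pr(\theta_i\mid\theta_{i-1},\text{row }i)$, which involves only $i$th pieces. ∎

If all these weights vanish for some row, we set its entries outside column $j$ to zero. The row laws in (c) are then defined for every transcript.

### A.3. Compression

For an integer $a\ge1$ and $\gamma\in(0,1/2)$, set

$$
M=\lceil a/\gamma\rceil,\qquad \ell=\lceil5/\gamma^2\rceil,\qquad q=32a,\qquad k=\big\lceil16\big(s+\log_2(1/\gamma)\big)\big\rceil .
$$

Let $K$ be the least positive integer with $a\ln(KM)/K\le\gamma/(20\ell)$, and put $P=KM$. Then $P=O(a^2\gamma^{-4}\log(a/\gamma))$.

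Fix a starting state $\tau_0$ and sets $E_1,\dots,E_a\subseteq\mathcal Z$, called *items*. To delete a *chunk* $y\in\mathbb Z_{\ge0}^a$ means to delete $E_e$ exactly $y_e$ times, for $e=1,\dots,a$ in order.

The *standard schedule* for $v\in\{0,1\}^a$ draws $t$ uniformly from $\{0,\dots,K-1\}$ and draws independent uniform $Y_1,\dots,Y_t\in\{0,\dots,M-1\}^a$. It deletes the chunks

$$
Y_1,\ \dots,\ Y_t,\ \ P\mathbf 1+v-X_t,\qquad\text{where }X_t=Y_1+\dots+Y_t .
$$

In total it deletes $E_e$ exactly $P+v_e$ times. The schedule does not depend on the mechanism or its coins.

**Lemma A.3.** *There is a random seed, determining a matrix $\Lambda\in\mathbb Z_q^{k\times a}$ and a decoder, with the following property. For every $v\in\{0,1\}^a$, the decoder maps $\Lambda v$ to a state whose law is within total variation $4\gamma$ of the final state of the standard schedule for $v$.*

*Proof.* **A short list.** Consider deleting independent uniform chunks $Y_1,\dots,Y_K$, with resulting states $\tau_1,\dots,\tau_K$. Let $h_t=H(X_t\mid\tau_{\le t})$. Then $h_0=0$ and $h_K\le a\ln(KM)$. Given $\tau_{\le t+1}$, the chunks $Y_1,\dots,Y_{t+1}$ are independent, and the law of $X_t$ depends only on $\tau_{\le t}$. Hence

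$$
h_{t+1}-h_t=I(X_{t+1};Y_{t+1}\mid\tau_{\le t+1}). \tag{2}
$$

Put a uniform $t\in\{0,\dots,K-1\}$ and a sample of $\tau_{\le t}$ in the seed. Given these, let $\nu$ be the law of $X_t$. Let $g=\sqrt\nu\in\ell^2(\mathbb Z^a)$, and let $g_u=g(\cdot-u)$. For each possible value $\tau$ of $\tau_{t+1}$, let $f_\tau$ be the square root of the law of $X_{t+1}$ given also $\tau_{t+1}=\tau$.

The right side of (2) is the expected divergence of $g_{Y_{t+1}}^2$ from $f_{\tau_{t+1}}^2$. Averaging over $t$ and using (1), we obtain

$$
\mathbb E\min_\tau\|g_Y-f_\tau\|_2^2\le\frac{h_K}{K}\le\frac{\gamma}{20\ell},
$$

where $Y$ is uniform on $\{0,\dots,M-1\}^a$ and independent of $(t,\tau_{\le t})$. Add $Y$ to the seed.

For each $\tau$, choose one vector $w\in\{0,1\}^a$ with $\|g_{Y+w}-f_\tau\|_2^2\le1/(20\ell)$, if there is one. This gives a list of at most $2^s$ vectors that does not depend on $v$.

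Now fix $v$. We have $\mathrm{TV}(Y+v,Y)\le a/M\le\gamma$. By Markov's inequality, with probability at least $1-2\gamma$ some $\tau$ satisfies $\|g_{Y+v}-f_\tau\|_2^2\le1/(20\ell)$. The list then contains a vector $w^*$ with $\|g_v-g_{w^*}\|_2^2\le1/(5\ell)$. Writing $\kappa(u)=\langle g,g_u\rangle\in[0,1]$, we get

$$
\kappa(v-w^*)^\ell\ge\Big(1-\frac1{10\ell}\Big)^\ell\ge0.9. \tag{3}
$$

Call $w$ *far* if $\nu$ and its translate by $v-w$ are more than $\gamma$ apart in total variation. By (1), every far $w$ satisfies

$$
\kappa(v-w)^\ell\le(1-\gamma^2)^{\ell/2}\le0.1. \tag{4}
$$

**The measurements.** By Parseval's identity, $|\hat g|^2$ is a probability density on the torus $(\mathbb R/\mathbb Z)^a$, and its Fourier coefficients are $\kappa(u)$. If $\omega$ is a sum of $\ell$ independent draws from this density, then

$$
\mathbb E\cos(2\pi\langle\omega,u\rangle)=\kappa(u)^\ell .
$$

Generate each row of $\Lambda$ independently by drawing such an $\omega$ and rounding $q\omega$ to the nearest integer vector. For $u\in\{-1,0,1\}^a$, rounding changes the cosine by at most $\pi a/q<0.1$.

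From $\Lambda v$, the decoder computes for each listed $w$ the score

$$
\frac1k\sum_{i=1}^k\cos\frac{2\pi(\Lambda v-\Lambda w)_i}{q}.
$$

By (3) and (4), the expected score is at least $0.8$ for $w^*$ and at most $0.2$ for each far $w$. By Hoeffding's inequality, each of these scores falls on the wrong side of $1/2$ with probability at most $e^{-0.045k}$. The union bound over the list gives $2^se^{-0.045k}\le\gamma$. The decoder selects a listed $\hat v$ with score above $1/2$, or $\hat v=0$ if there is none. With probability at least $1-3\gamma$, the vector $\hat v$ is not far.

**The final chunk.** The decoder draws $X\sim\nu$ and deletes the chunk $P\mathbf 1+\hat v-X$ from the state $\tau_t$. Given the seed, the standard schedule does the same with $v$ in place of $\hat v$. When $\hat v$ is not far, these two chunks have laws within $\gamma$ of each other. The total error is at most $4\gamma$. ∎

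## Appendix B. Simulation by a Sum (Proof of Theorem 4.1)

Set

$$
\gamma=\eta/8,\qquad p=\lceil n^2/\gamma\rceil,\qquad L=\lceil4nps/\gamma^2\rceil,\qquad a=nL,\qquad T=\lceil s/\gamma^2\rceil .
$$

Take $P,q,k$ from Section A.3, and put $m^*=Ta(P+1)$. Since $a=O(n^4s/\gamma^3)$, these parameters have the stated sizes.

Write $\mathcal B=\mathcal B(\mathcal D_0,n)$. Call the pair consisting of $r$ and the final state the *outcome* of a run. For $\mathcal D\in\mathcal B$, let $\mathcal C_{\mathcal D}$ be the convex hull of the outcome laws of all histories of length at most $m^*$ that retain $\mathcal D$. In Steps 1–5, fix a distribution $\mu$ on $\mathcal B$.

**Step 1: Blocks.** Draw a uniformly random map $h:\mathcal Z\to[p]$. A block $Z$ consists of

- a uniform index $j\in[L]$;
- independent datasets $\mathcal D^1,\dots,\mathcal D^L\sim\mu$;
- a matrix $b\in\{0,1\}^{p\times L}$ whose column $j$ is all ones and whose other entries are fair bits.

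Write $B^l=\mathcal D^l\setminus\mathcal D_0$ and $F^l=\mathcal D_0\setminus\mathcal D^l$, so that $|B^l|+|F^l|\le n$. The deletion sequence of the block is the sweep of $B^1,\dots,B^L$ with matrix $b$, followed by *padding*. The padding deletes $B^l$ exactly $P$ times and $F^l$ exactly $P+1$ times, for every $l\ne j$. The *content* of the block is the multiset of examples in this sequence.

Draw independent blocks $Z_1,\dots,Z_T$, and train the mechanism on $\mathcal D_0$ together with all their contents.

**Step 2: A valid history.** Draw $t\in[T]$ uniformly and execute $Z_1,\dots,Z_{t-1}$, reaching a state $\sigma$. From now on, $j$, $b$ and $\mathcal D^l$ refer to the block $Z=Z_t$. Put $\mathcal D=\mathcal D^j$ and $W=(Z_{t+1},\dots,Z_T)$.

List the nonempty pieces $B^l(i)$ and $F^l(i)$ with $l\ne j$ as items, with one item for each such index even if two pieces coincide. There are at most $a$ of them. Add empty items to make exactly $a$. Instead of executing $Z$, continue from $\sigma$ as follows.

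1. Run the sweep of $F^1,\dots,F^L$ with a fresh matrix $b'$, whose column $j$ is all ones and whose other entries are fair bits. Call its transcript $\theta'$.
2. Define $v\in\{0,1\}^a$ to equal $b_{il}$ at the item $B^l(i)$, to equal $1-b'_{il}$ at the item $F^l(i)$, and to vanish at the empty items. Run the standard schedule for $v$.
3. Execute the blocks of $W$.

For $l\ne j$, the content of $Z$ has $P+b_{il}$ copies of $B^l(i)$ and $P+1$ copies of $F^l(i)$. Exactly these numbers are deleted. The set $B^j$ is kept, and $F^j$ is removed from $\mathcal D_0$. We have therefore run a history that retains $\mathcal D$, and its length is at most $TLn(P+1)=m^*$.

This history is chosen independently of $r$ and of the mechanism's coins. Hence $\mathcal D\sim\mu$, and **the law of the outcome given $\mathcal D$ belongs to $\mathcal C_{\mathcal D}$.** We now modify the experiment, bounding each change in the joint law of $\mathcal D$ and the outcome.

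**Step 3: Sampling the states before the data.** On a separate copy of $\sigma$, execute $Z$ with independent coins. Record the transcript $\theta$ of its sweep and the state $\sigma'$ after its padding. This side computation does not affect the outcome.

Given $(r,h,t)$, the tuple $(\sigma,Z,(\theta,\sigma'),W)$ has the law $\mathbf P_t$ of Lemma A.1. The continuation in Step 2 is a randomized function of this tuple. Replace $\mathbf P_t$ by $\mathbf Q_t$. Averaged over $t$, this costs at most $\sqrt{s/T}\le\gamma$ in total variation.

Under $\mathbf Q_t$, the variables $\sigma$, $j$ and $(\mathcal D^l)_{l\le L}$ are independent. Given them, the remaining variables can be generated in this order:

- Draw $\theta$ and $\theta'$ independently, each from the law $\Pi_{j,1}$ of its own sweep started at $\sigma$.
- Obtain $\sigma'$ by deleting the padding from $\theta_p$, and draw $W$ from $\mathbf P_t(\cdot\mid\sigma')$.
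- Draw the rows of $b$ and $b'$ independently from the conditional laws of Lemma A.2(c).

In the first item, replace both laws $\Pi_{j,1}$ by $\Pi_{j,0}$. The index $j$ is uniform and independent of $\sigma$ and of the datasets, so Lemma A.2(a) bounds the cost by $4\sqrt{nps/L}\le2\gamma$.

By Lemma A.2(b), neither transcript now depends on $\mathcal D^j$. The padding does not involve $\mathcal D^j$ either. Consequently

$$
\xi=\big(r,h,t,\sigma,j,(\mathcal D^l)_{l\ne j},\theta,\theta',\sigma',W\big)
$$

is independent of $\mathcal D$, which still has law $\mu$. Put $\xi$ in the seed. The final state is obtained by running the standard schedule for $v$ from $\theta'_p$ and then executing $W$. It depends on $\mathcal D$ only through $v$.

**Step 4: The vector $v$ is a sum.** Apart from its fixed zero entries, $v$ splits into $2p$ segments, one for each row of $b$ or $b'$. Given $\xi$ and $\mathcal D$, these segments are independent. By Lemma A.2(c), the law of each depends on $\mathcal D$ only through one piece, $B^j(i)$ or $F^j(i)$.

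Assign each $z\in\mathcal Z$ to the segment of row $h(z)$, taken in $b$ if $z\notin\mathcal D_0$ and in $b'$ if $z\in\mathcal D_0$. Given $\xi$, add the following independent draws to the seed:

- For each segment, draw a default value from its law when the piece is empty. Together the defaults form a vector $v^\emptyset$.
- For each $z\in\mathcal Z$, draw a value of its segment from the law when the piece is $\{z\}$. Let $\psi(z)\in\mathbb Z^a$ equal this value minus the default on that segment, and zero elsewhere.

The map $h$ is injective on $\mathcal D\triangle\mathcal D_0$ except with probability at most $n^2/p\le\gamma$. When it is injective, every piece of $B^j$ and $F^j$ is empty or a singleton. In that case

$$
v^\emptyset+\sum_{z\in\mathcal D\triangle\mathcal D_0}\psi(z) \tag{5}
$$

has exactly the law of $v$ given $\xi$ and $\mathcal D$. Put $\tilde\psi(z)=\psi(z)$ for $z\notin\mathcal D_0$, and $\tilde\psi(z)=-\psi(z)$ for $z\in\mathcal D_0$. Then (5) equals

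$$
v_0+\sum_{z\in\mathcal D}\tilde\psi(z),\qquad\text{where }v_0=v^\emptyset-\sum_{z\in\mathcal D_0}\tilde\psi(z)
$$

is determined by the seed.

**Step 5: Compression.** The items and the state $\theta'_p$ are determined by $\xi$. Apply Lemma A.3 to them, using fresh randomness for its seed, and define

$$
\phi(z)=\Lambda\tilde\psi(z)\bmod q .
$$

Given $\Phi(\mathcal D)$, add $\Lambda v_0$, apply the decoder of Lemma A.3, and execute $W$. Return $r$ and the resulting state.

Lemma A.3 costs $4\gamma$, a failure of injectivity costs $\gamma$, and Step 3 cost $3\gamma$. The joint law of $\mathcal D$ and the returned pair is therefore within $8\gamma=\eta$ of the joint law in Step 2. In both experiments $\mathcal D$ has law $\mu$. If $\lambda_{\mathcal D}$ denotes the law of the returned pair on input $\mathcal D$, it follows that

$$
\mathbb E_{\mathcal D\sim\mu}\ \mathrm{dist}_{\mathrm{TV}}(\lambda_{\mathcal D},\mathcal C_{\mathcal D})\le\eta . \tag{6}
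$$

**Step 6: All datasets at once.** Fixing the seed and the decoder's coins gives a map $\phi:\mathcal Z\to\mathbb Z_q^k$ and a map from $\mathbb Z_q^k$ to outcomes. There are finitely many such pairs, and our construction is a distribution $\pi$ over them.

The law $\lambda_{\mathcal D}$ is linear in $\pi$, and $\mathcal C_{\mathcal D}$ is convex. The left side of (6) is thus continuous and convex in $\pi$, and linear in $\mu$. We have shown that for every $\mu$, some $\pi$ makes it at most $\eta$. By the minimax theorem, a single $\pi$ satisfies

$$
\mathrm{dist}_{\mathrm{TV}}(\lambda_{\mathcal D},\mathcal C_{\mathcal D})\le\eta\qquad\text{for every }\mathcal D\in\mathcal B .
$$

Let $G$ compute the outcome and apply the release map $\mathcal O_r$ to its state. This does not increase total variation, and it sends $\mathcal C_{\mathcal D}$ to mixtures of the laws $\mathcal M(H)$. ∎

## Appendix C. Proofs of the Consequences

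**Proof of Theorem 4.2.** The inequalities in Definition 3.2 are preserved under mixtures. The mixture $\lambda$ in Theorem 4.1 therefore satisfies $\lambda\approx_{\epsilon,\delta}\mathcal R(\mathcal D)$. Moving $\lambda$ by $\eta$ in total variation adds at most $e^\epsilon\eta$ to $\delta$ in either inequality. The last claim holds because insertion, deletion and merging are additions and subtractions in $\mathbb Z_q^k$. ∎

**Proof of Corollary 4.3.** A summation learner is a source-free mechanism whose state after any history is $\Phi(\mathcal D)$. Its seed can be taken to be the table of $\phi$, with all other randomness drawn at release. This gives the first bound. The second is Theorem 4.2 with $\mathcal D_0=\emptyset$. ∎

**Proof of Corollary 4.4.** We use the following theorem of Raz (2016). For every $c<1/20$ there is $\alpha>0$ such that any one-pass algorithm, even a nonuniform one, with at most $cd^2$ bits of memory and at most $2^{\alpha d}$ such examples recovers $x$ with probability $O(2^{-\alpha d})$.

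We may assume $s\le d^2$. Take $\eta=e^{-\epsilon}/10$, so that $m^*$ and $q$ are polynomial in $d$. The examples are distinct except with probability $n^22^{-d}$. By Theorem 4.2, the summation learner recovers $x$ with probability at least

$$
e^{-\epsilon}\big(\tfrac23-\tfrac13-\tfrac1{10}-n^22^{-d}\big)=\Omega(1).
$$

Fix its seed and coins so as to preserve this probability. The result is a one-pass algorithm with $O(s\log d)$ bits, so $s\log d=\Omega(d^2)$. ∎

**Proof of Corollary 4.5.** Let $\mathcal Z$ be the set of coordinates. Define training to insert the given multiset into the streaming algorithm, and define deletion to be its decrement operation. A history of length at most $m^*$ that retains at most $n$ elements becomes a strict turnstile stream of length at most $n+2m^*$. Apply Theorem 4.1 with $\mathcal D_0=\emptyset$. ∎

## Appendix D. Proofs of the Counterexamples

We use two lower bounds for public-coin one-way communication with error $1/3$. Returning a requested bit of the sender's $e$-bit string requires $\Omega(e)$ bits (Kremer et al., 1999). Comparing two $b$-bit integers requires $\Omega(b)$ bits (Miltersen et al., 1998). A summation learner yields a one-way protocol, in which the sender transmits the sum over her part of the dataset.

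**Proof of Proposition 5.1.** Let $\mathcal Z=\{1,2\}\times\mathbb F_p^2$ and $e=\lfloor p/(2t)\rfloor$. For a polynomial $u$ and $c\in\{1,2\}$, put

$$
\Gamma_c(u)=\{(c,x,u(x)):x\in\mathbb F_p\}.
$$

The rule outputs $1$ exactly on the sets $\Gamma_1(u)\cup\Gamma_2(X^i)$ in which $u$ has degree below $e$ and coefficients in $\{0,1\}$, $0\le i<e$, and the coefficient of $X^i$ in $u$ is $1$. The first communication bound shows that a summation learner needs $\Omega(e)=\Omega(n/t)$ bits.

Distinct polynomials of degree below $e$ agree at fewer than $e$ points. Any $2t$ of their graphs therefore cover at least $2tp-t(2t-1)e>tp$ points. In the histories under consideration, the training multiset has at most $tp$ elements. It thus contains fewer than $2t$ graphs with each tag, and fewer than $4t^2$ sets on which the rule equals $1$.

Let $r$ assign to each example an independent uniform string of $\lceil\log_2(4t^2/\delta)\rceil$ bits. Define the fingerprint of a multiset as the XOR of its strings. Training stores the fingerprint of the data and a list of the fingerprints of those fewer than $4t^2$ sets. Deletion updates the first fingerprint, and release outputs $1$ if it appears in the list. There are no false negatives, and a false positive has probability at most $\delta$. ∎

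**Proof of Proposition 5.2.** Let $\mathcal Z=[2^b]\times\{1,2\}$, ordered lexicographically. The rule outputs $1$ exactly on the sets $\{(x,1),(y,2)\}$ with $x>y$. The second communication bound gives the lower bound $\Omega(b)$.

Using $r$, give each example a label consisting of its tag and an independent uniform element of $[Q]$, where $Q=\lceil N^2/\delta\rceil$. Distinct training examples have distinct labels except with probability $\delta/2$. Training sorts the multiset and forms the word of its labels. It stores the length of this word and its value under a random hash function, included in $r$, with $\lceil\log_2(2(2NQ)^2/\delta)\rceil$ output bits.

The unlearner outputs $0$ unless exactly two examples remain. In that case, it forms the sorted word of the forget set. The training word is one of at most $(2NQ)^2$ words obtained by inserting two labels into it, and the stored hash identifies the right one except with probability $\delta/2$. Comparing the label counts of the two words gives the two retained labels. Their tags and their order in the training word determine the value of the rule. ∎
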